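# Learning a saturated dense Hopfield network from high-temperature examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We solve the teacher-student problem for a Hopfield network with $p$-body interactions, $p\ge3$, whose teacher stores a number of random patterns of the order of its capacity, $N^{p-1}$. The student is Bayes-optimal and sees a proportional number of equilibrium examples. The results hold at every fixed temperature above a constant that depends only on $p$ and on the teacher's load. We prove that, to leading order, the examples carry as much information as one Gaussian observation of the coupling tensor, although there are about $N$ times fewer examples than couplings. We deduce a scalar formula for the mutual information and, outside a countable set of dataset sizes, the student's exact error as a generative model. There is a first-order transition at an explicit dataset size. Below it, no estimator correlates with a positive fraction of the patterns. Above it, an arbitrarily weak cue gives a macroscopic overlap. The critical signal-to-noise ratio grows exponentially with the load.

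## 1 Introduction

A dense Hopfield network with $N$ neurons and $p$-body Hebbian couplings holds of order $N^{p-1}$ patterns [1, 2]. Its Gibbs distribution is also a generative model, and one would like to know how much data is needed to learn it. Thériault and Tantari [3] studied this question with the replica method in the teacher-student setting, following the two-body analysis of [4]. Their teacher has one pattern. They asked whether the student's performance is independent of the number of patterns, as had been argued for restricted Boltzmann machines with finitely many patterns [5].

Dense networks are used because of their capacity, so we study a *saturated* teacher, with of order $N^{p-1}$ patterns. The main obstacle is that the dataset is then also of size $N^{p-1}$, while there are of order $N^p$ couplings. The empirical correlations are too few and too structured for a central limit theorem to apply. The unknown patterns also carry as much entropy as the whole dataset, so their interference cannot be treated as a fixed background noise.

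We overcome this obstacle for every $p\ge3$ and every load, for a Bayes-optimal student, at all sufficiently high fixed temperatures. Section 2 reviews earlier results. Section 3 defines the model. Section 4.1 states our main theorem, which replaces the examples by a Gaussian observation of the couplings. Sections 4.2 and 4.3 derive the mutual information, the learning curve and the retrieval transition. The appendices contain the remaining proofs.

## 2 Overview of earlier results

Take one pattern, $\alpha N^{p-1}/p!$ examples, and a paramagnetic teacher at inverse temperature $\beta$. On the Nishimori line, where the student knows $p$ and $\beta$, the equations of [3] for the overlap are

$$q=\mathbb E\tanh(s+\sqrt s\,z),\qquad s=p\alpha\beta^2q^{p-1},\qquad z\sim\mathcal N(0,1).\tag{1}$$

The retrieval threshold tends to $\alpha\beta^2=2\log2$ as $p\to\infty$.

Rigorous work on saturated networks has mostly concerned the direct problem, in which the patterns are given. Examples are the high-temperature analysis of [6] and the recent solution of the two-body model [7].

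A related inverse problem is to recover patterns from noisy couplings instead of examples. It is solved for tensors of fixed rank [8, 9, 10]. At extensive rank, the matrix case has been studied by decimation [11] and by replica and cavity methods [12, 13]. Our formula has the form of the replica prediction discussed in [12, 13]. The tensor results just cited do not reach rank $N^{p-1}$, so Appendix E proves the version we need.

## 3 Teacher-student setting

Fix $p\ge3$ and $\alpha,\beta,\gamma>0$, and set

$$D=\binom Np,\qquad P=\Big\lfloor\frac{\gamma N^{p-1}}{p!}\Big\rfloor,\qquad M=\Big\lfloor\frac{\alpha N^{p-1}}{p!}\Big\rfloor .$$

For a set $\mathbf i$ of neurons write $x_{\mathbf i}=\prod_{i\in\mathbf i}x_i$. Couplings $\theta\in\mathbb R^D$ define a polynomial and a Gibbs law on $\{-1,1\}^N$:

$$h_\theta(x)=\sum_{|\mathbf i|=p}\theta_{\mathbf i}x_{\mathbf i},\qquad \pi_\theta(\sigma)=2^{-N}e^{h_\theta(\sigma)-F(\theta)} .$$

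The teacher's patterns $\xi^1,\dots,\xi^P$ are the columns of a uniform matrix $X\in\{-1,1\}^{N\times P}$. With Gardner's normalization, its couplings are

$$\theta=bS,\qquad S_{\mathbf i}=\frac1{\sqrt P}\sum_{\mu=1}^P\xi^\mu_{\mathbf i},\qquad b=\frac{\beta\,p!\sqrt P}{N^{p-1}} .$$

The student knows $p,\beta,P$ and sees independent examples $\Sigma=(\sigma^1,\dots,\sigma^M)$ drawn from $\pi_\theta$. Note that

$$NP/D\to\gamma,\qquad b^2D/N\to\beta^2\gamma,\qquad Mb^2\to\lambda:=\alpha\beta^2\gamma .$$

We use two auxiliary observations with independent standard Gaussian noises:

$$Y_s=\sqrt s\,S+Z,\qquad \tilde Y_r=\sqrt r\,X+\tilde Z .$$

We call $\tilde Y_r$ the *cue*. As $r\downarrow0$ it acts as an infinitesimal field that breaks the symmetry between pattern labels. The original problem is $r=0$.

## 4 Results and Discussion

### 4.1 Gaussian equivalence

**Theorem 1.** *For every $p\ge3$ and $\gamma>0$ there is $\beta_0(p,\gamma)>0$ such that, for all fixed $0<\beta\le\beta_0$, $\alpha>0$ and $r\ge0$,*

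$$I(X;\Sigma,\tilde Y_r)=I(X;Y_\lambda,\tilde Y_r)+o(D).$$

The temperature does not grow with $N$, and there is no correction in powers of $\beta$.

The proof compares the information in one more example with the posterior variance of the couplings. This requires an entropy bound for couplings that combine the teacher with a sample from the student's posterior. Those two tensors are strongly dependent. We show that a deterministic isotropy property suffices for the bound, and that the pair has this property. Isotropy involves tests against $N\times N$ matrices, whose entropy is negligible on the scale $N^p$ precisely when $p\ge3$.

### 4.2 Mutual information

Define

$$i(s)=s-\mathbb E\log\cosh(s+\sqrt s\,z),\qquad \Gamma(q)=\sup_{s\ge0}\Big\{i(s)-\frac s2(1-q)\Big\}.$$

The function $\Gamma$ is continuous and convex on $[0,1]$, with $\Gamma(0)=0$ and $\Gamma(1)=\log2$. Since $i(s)=s/2+O(s^2)$, we also have $\Gamma(q)\ge cq^2$ for some $c>0$.

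**Theorem 2.** *Under the assumptions of Theorem 1, $I(X;\Sigma,\tilde Y_r)/D$ converges to*

$$\mathcal I(\lambda,r)=\min_{0\le q\le1}\Big\{\gamma\Gamma(q)+\frac{\gamma r}2(1-q)+\frac12\log\big(1+\lambda(1-q^p)\big)\Big\}.\tag{2}$$

At $r=0$, the stationarity equations are

$$q=\mathbb E\tanh(s+\sqrt s\,z),\qquad s=\frac{p\alpha\beta^2q^{p-1}}{1+\alpha\beta^2\gamma(1-q^p)} .$$

They reduce to (1) as $\gamma\to0$. The denominator is the interference from the part of the other patterns that has not yet been learned.

### 4.3 Learning curve and retrieval transition

The student's best generative model is $\mathbb E[\pi_\theta\mid\Sigma]$. Its error per neuron is

$$\varepsilon_N=\frac1N\,\mathbb E\,\mathrm{KL}\big(\pi_\theta\,\|\,\mathbb E[\pi_\theta\mid\Sigma]\big).$$

The cued overlap is $q_N(r)=\mathbb E\big|\mathbb E[X\mid\Sigma,\tilde Y_r]\big|^2/(NP)$. Define $\lambda_c$ and $\alpha_c$ by

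$$\frac{\lambda_c}{1+\lambda_c}=\min_{0<q\le1}\frac{1-e^{-2\gamma\Gamma(q)}}{q^p},\qquad \alpha_c=\frac{\lambda_c}{\beta^2\gamma}.\tag{3}$$

**Corollary 3.** *Let $p\ge3$ and $0<\beta\le\beta_0(p,\gamma)$. Suppose that (2) has a unique minimizer $q_*$ at $r=0$, as it does for all but countably many $\alpha$. Then the following hold.*

1. *The error converges:*
$$\varepsilon_N\to\frac{\beta^2\gamma}2\cdot\frac{1-q_*^p}{1+\lambda(1-q_*^p)} .$$
2. *We have $\lim_{r\downarrow0}\limsup_N|q_N(r)-q_*|=0$.*
3. *Every list $\mathcal L\subset\{-1,1\}^N$ of size $e^{o(N)}$ computed from $\Sigma$ satisfies*
$$\limsup_N\ \mathbb E\,\frac1P\sum_\mu\max_{x\in\mathcal L}\frac{|\xi^\mu\cdot x|}N\le\sqrt{q_*}.$$

*For $\alpha<\alpha_c$ the unique minimizer is $0$. For $\alpha>\alpha_c$ every minimizer exceeds a positive constant depending only on $p$ and $\gamma$.*

*Proof.* The function $\mathcal I(\cdot,0)$ is concave, and it is differentiable exactly where the minimizer is unique. Also $N\varepsilon_N=I(X;\sigma^{M+1}\mid\Sigma)$ is nonincreasing in $M$. We may therefore differentiate Theorem 2 in $\alpha$, which gives (1).

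The $r$-derivative of the mutual information is $NP(1-q_N(r))/2$. By concavity, the limit points of $q_N(r)$ lie between the extreme minimizers at $r$. These tend to $q_*$ as $r\downarrow0$, which gives (2).

For (3), let $\iota$ record the best element of $\mathcal L$ and its sign for each pattern. Its entropy is $o(D)$. By Cauchy–Schwarz, the expected average overlap is at most $(\mathbb E|\mathbb E[X\mid\Sigma,\iota]|^2/NP)^{1/2}$. Apply Lemma 5 below and (2).

Finally, $q$ beats $0$ in the minimization exactly when the ratio in (3) is below $\lambda/(1+\lambda)$. That ratio diverges as $q\to0$. ∎

Below the transition, the student already improves as a generative model, with error $\beta^2\gamma/(2+2\lambda)$, although it has no overlap with a typical pattern. At $\alpha_c$ the error drops discontinuously.

Formula (3) has three simple limits.

- As $\gamma\to0$, $\lambda_c/\gamma\to\min_q2\Gamma(q)/q^p$, the single-pattern threshold.
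- As $p\to\infty$, the minimizer tends to $1$, and $\lambda_c\to4^\gamma-1$.
- As $\gamma\to\infty$, the minimizer again tends to $1$, and $\gamma^{-1}\log\lambda_c\to\log4$.

Thus performance does depend on the number of patterns at saturation. The large-$p$ threshold $\alpha\beta^2=2\log2$ of [3] becomes $\alpha\beta^2=(4^\gamma-1)/\gamma$.

## 5 Conclusion

At sufficiently high temperature, a saturated dense Hopfield teacher can be learned exactly as well, in mutual information, as if its couplings were observed in Gaussian noise. This gives the learning curve and the retrieval threshold at every load.

Our constant $\beta_0$ is not the boundary of the teacher's paramagnetic phase, and we do not treat the rest of that phase. The positive overlap above $\alpha_c$ is proved with a vanishing cue, whereas the learning curve and the impossibility result need none. We make no claim about efficient algorithms or about students off the Nishimori line.

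## A General estimates

The symbol $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ is the operator norm. For $N\times N$ matrices, $\mathrm{tr}=\mathrm{Tr}/N$. Constants $C$ do not depend on $N$. We write $\mathrm{Ent}$ for entropy and $\mathrm{KL}(\pi)$ for the divergence from the uniform law.

Brackets $\langle\cdot\rangle$ denote posterior averages. A prime on a random variable denotes a posterior sample, or *replica*, unless stated otherwise. Given the data, truth and replica are independent and identically distributed.

We use the I-MMSE identity [14]: the gradient of the mutual information of a Gaussian channel in its signal-to-noise matrix is half the expected posterior covariance.

**Regular points.** Let $f_N$ be uniformly bounded functions of finitely many parameters, monotone in each. By Helly's argument, every subsequence has a further subsequence and a limit $f$ such that, for almost every $z$, we have $f_N(z_N)\to f(z)$ whenever $z_N\to z$. We call such a point *regular* if its coordinates are also positive.

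**A norm on couplings.** Let $\|\theta\|_*$ be the larger of

$$N^{p/2-1}\sup|\nabla^ph_\theta[x^1,\dots,x^p]|\quad\text{and}\quad N^{(p-3)/2}\sup|\nabla^ph_\theta[V^1,V^2,x^1,\dots,x^{p-4}]|.$$

The suprema are over unit vectors $x^j$ and matrices with $|V^j|=1$. The second term is omitted for $p=3$. On $[-1,1]^N$, the $k$-linear form $\nabla^kh_\theta$ has norm at most $\|\theta\|_*N^{1-k/2}$. Also $|\theta|^2\le N\|\theta\|_*^2$.

**Lemma 4.** *Let $X$ have i.i.d. bounded symmetric entries of variance one. Put $U_{\mathbf k\mu}=P^{-1/2}\xi^\mu_{\mathbf k}$ for $|\mathbf k|=p-1$. Every moment of $\|U\|$ is bounded. For $\pm1$ entries, $\|bS\|_*\le C_0\beta$ with probability tending to one, where $C_0=C_0(p,\gamma)$.*

*Proof.* We use the following case of [15]. Suppose a centered isotropic vector in $\mathbb R^n$ has squared norm $O(n)$ and its one-dimensional marginals have uniformly bounded eighth moments. Then the sample covariance of between $2n$ and $Cn$ copies has norm $O(1)$ with probability at least $1-1/n$.

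By hypercontractivity this applies to the columns of $\sqrt P\,U$, after adding columns if necessary. The matrix Chernoff bound [16] bounds every moment of $\|U\|$ by a power of $\log N$, which handles the exceptional event.

For $w\in\mathbb R^D$, group the terms of $S\cdot w$ by their largest index. This gives a martingale in the rows of $X$, whose coefficients have squared sum at most $\|U\|^2|w|^2$. Hence

$$\mathbb P\big(S\cdot w\ge t|w|,\ \|U\|\le C\big)\le e^{-t^2/2C^2}.$$

Take union bounds over nets of sizes $e^{CN}$ and $e^{CN^2}$ for the two terms of $\|\cdot\|_*$. ∎

**Lemma 5.** *For any data $\mathcal D$, discrete variable $\iota$, and fresh cue $\tilde Y_u$,*

$$\mathbb E\big|\mathbb E[X\mid\mathcal D,\iota]\big|^2\le\mathbb E\big|\mathbb E[X\mid\mathcal D,\tilde Y_u]\big|^2+2\,\mathrm{Ent}(\iota)/u .$$

*Proof.* We have $I(X;\tilde Y_u\mid\mathcal D)\le I(X;\tilde Y_u\mid\mathcal D,\iota)+\mathrm{Ent}(\iota)$. By I-MMSE, the left side is at least $u/2$ times the mean square error given $(\mathcal D,\tilde Y_u)$. The information on the right is at most $u/2$ times the error given $(\mathcal D,\iota)$. ∎

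**Lemma 6.** *Let the data be $(\mathcal D_0,Y)$, where $Y=\sqrt sV+Z\in\mathbb R^n$ and $Z$ is independent of $(V,\mathcal D_0)$. Let $v$ and $e(s)$ be the normalized traces of $\mathbb EVV^T$ and of the expected posterior covariance. Let $\|\mathcal A\|\le1$. Assume that either $\mathcal A$ is a multiple of the identity, or those two matrices are multiples of the identity for every $s$. Then, for $0<u<s/3$,*

$$\mathbb E\log\langle e^{u\,\mathcal AV\cdot V'}\rangle\le u\,(v-e(s))\,\mathrm{Tr}\mathcal A+Cun\big[e(s-3u)-e(s+3u)+u\big].$$

*Proof.* Let $f$ be the density of $Y$ given $\mathcal D_0$, and put $Y^+=Y+us^{-1/2}\mathcal AV$. Expanding the Gaussian density shows that the left side equals

$$\mathbb E\log\frac{f(Y^+)}{f(Y)}+uv\,\mathrm{Tr}\mathcal A+O(u^2n).$$

By Gibbs' inequality, the first term is at most $I(V;Y\mid\mathcal D_0)-I(V;Y^+\mid\mathcal D_0)$.

The signal-to-noise matrix of $Y^+$ is $s+u(\mathcal A+\mathcal A^T)+u^2\mathcal A^T\mathcal A/s$, which is within $3u$ of $s$. Integrate I-MMSE along the segment between the two matrices. On that segment the expected covariance lies between its values at $s+3u$ and $s-3u$. ∎

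## B High-temperature estimates

We use the following theorem of Anari, Jain, Koehler, Pham and Vuong [17]. There are absolute constants $\kappa,C>0$ such that, if $\pi\propto e^h$ with $h$ multilinear and $\max_\sigma\|\nabla^2h(\sigma)\|\le\kappa$, then

$$\mathrm{Var}_\pi f\le C\sum_i\mathbb E_\pi\mathrm{Var}(f\mid\sigma_{-i}).\tag{4}$$

Fix a small constant $\kappa_0(p)\le\kappa$. If $\|\theta\|_*\le\kappa_0$, then (4) holds for $\pi_\theta$ tilted by any external field.

**Lemma 7.** *If $\|\theta\|_*\le\kappa_0$, every law $\pi$ can be coupled to $\pi_\theta$ with expected Hamming distance at most $CN^{3/4}\,\mathrm{KL}(\pi\|\pi_\theta)^{1/4}$.*

*Proof.* Let $f$ be 1-Lipschitz for the Hamming distance. Let $u(y)$ and $m(y)$ be the means of $f$ and $\sigma$ under $\pi^y\propto e^{y\cdot\sigma}\pi_\theta$. Then $\frac12\mathrm{Tr}\nabla^2u+m\cdot\nabla u=0$, and (4) gives $|\nabla u|\le C\sqrt N$.

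Draw $\sigma\sim\pi$ and set $y_t=t\sigma+B_t$, with $B$ a Brownian motion. Its drift in its own filtration is $\mathbb E[\sigma\mid y_t]$. Girsanov's formula and data processing give

$$\tfrac12\,\mathbb E\int_0^\infty\big|\mathbb E[\sigma\mid y_t]-m(y_t)\big|^2dt\le\mathrm{KL}(\pi\|\pi_\theta).$$

By Itô's formula, $|\mathbb Eu(y_t)-u(0)|\le C\sqrt{Nt\,\mathrm{KL}(\pi\|\pi_\theta)}$.

If $\hat\sigma\sim\pi^{y_t}$, the Gibbs variational principle gives $\mathbb E\,y_t\cdot(\sigma-\hat\sigma)\le CN$. For $t\ge1$ it follows that $|\mathbb Eu(y_t)-\mathbb E_\pi f|\le CN/\sqrt t$. Optimize over $t$ and use Kantorovich duality. ∎

**Lemma 8.** *For small enough $\beta$, the teacher satisfies $\mathbb EF(\theta)\ge b^2D/2-o(N)$ and $\mathbb E|\mathbb E_{\pi_\theta}\sigma|^2=o(N)$. Both statements remain true after conditioning on an event of probability tending to one.*

*Proof.* We use the quadratic coupling of Guerra and Toninelli [18]. One pattern contributes $\phi(\sigma)=c\sum_{\mathbf i}\xi_{\mathbf i}\sigma_{\mathbf i}$, where $c=b/\sqrt P$. With $z=\xi\cdot\sigma/\sqrt N$, Newton's identities give

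$$|\phi|\le C\beta N^{1-p/2}(1+|z|^p)\le C\beta(1+z^2).$$

So for small $\beta$, third-order remainders in expansions in $\phi$ have expectation $O(N^{3-3p/2})=o(N/P)$. For two configurations with normalized overlap $R$,

$$\mathbb E\,\phi(\sigma^1)\phi(\sigma^2)=c^2D\,(R^p+O(1/N)).$$

Let $F_k$ be the value of $F$ with the first $k$ patterns. Let $\mathbb E_k$ average over those patterns and two Gibbs samples, and put $d_k=kc^2D/2-\mathbb EF_k$. Adding a pattern gives

$$d_{k+1}-d_k\le\tfrac12c^2D\,\mathbb E_kR^2+o(N/P).$$

Apply Jensen's inequality first to the Gibbs samples and then to the patterns. If $\beta^2\gamma<1/4$, this gives

$$\tfrac N4\mathbb E_kR^2\le2d_k+\log\mathbb E_{\rm unif}\,e^{NR^2/4+b^2D|R|^p}+o(N)=2d_k+o(N).$$

Gronwall's lemma yields $d_P\le o(N)$ and $\mathbb E_PR^2\to0$, which are the two claims.

Conditioning is harmless because $F\ge0$ and $\mathbb Ee^F\le e^{CN}$, so $F/N$ is uniformly integrable. ∎

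## C An entropy inequality for isotropic couplings

**Proposition 9.** *There is a finite set $\mathfrak A_N$ of $D\times D$ matrices of norm at most one, with $\log|\mathfrak A_N|=o(D)$, that has the following property. Call a sequence $\theta$ isotropic if*

$$\max_{\mathcal A\in\mathfrak A_N}\big|\theta\cdot\mathcal A\theta-|\theta|^2\,\mathrm{Tr}\mathcal A/D\big|=o(N).$$

*If $\theta$ is isotropic and $\|\theta\|_*\le\kappa_0$, then every sequence of laws $\pi$ with $|\mathbb E_\pi\sigma|^2=o(N)$ satisfies*

$$\mathrm{KL}(\pi)\ge\mathbb E_\pi h_\theta-\tfrac12|\theta|^2-o(N).\tag{5}$$

We take $\mathfrak A_N$ to contain the identity and to be closed under negation and transposition. The proposition is deterministic, and all terms of (5) are $O(N)$. It therefore holds in expectation for random $(\theta,\pi)$ whose two $o(N)$ assumptions hold in probability.

*Proof.* Write $h=h_\theta$, $\chi(q)=q^p|\theta|^2/N$ and $q=|m|^2/N$. In Steps 1 and 2, $m$ is any random point of $(-1,1)^N$ satisfying

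$$\mathbb Em=0,\qquad \mathrm{Var}f(m)\le C\,\mathbb E|\nabla f(m)|^2\ \text{ for all smooth }f.\tag{6}$$

**Step 1: the third derivative.** Let $T=\nabla^3h(m)$. We claim that

$$\mathbb E\sup_{\|A_j\|\le1}\Big|T\cdot(A_1\otimes A_2\otimes A_3)T-N\chi'''(q)\prod_{j=1}^3\mathrm{tr}A_j\Big|=o(N).\tag{7}$$

Put $k=p-3$, so that $T=\nabla^ph[m^{\otimes k}]/k!$. Let $\mathsf Ef(x)=\mathbb Ef(x+m)$, and define the Appell polynomial

$$w(x)=\sum_{l=0}^k(1-\mathsf E)^lx^{\otimes k}.$$

Then $\mathsf Ew=x^{\otimes k}$, so all derivatives of $w$ of order less than $k$ have mean zero at $m$. Iterating (6) gives $\|\mathbb E\,w(m)w(m)^T\|\le C$.

Up to the order of factors, $w(x)-x^{\otimes k}$ is a bounded combination of averages of tensors

$$\mathbb E[m^{\otimes j}]\otimes z^1\otimes\dots\otimes z^{k-j},\qquad j\ge2,\quad z^l\in[-1,1]^N.$$

By (6), each has squared norm $O(N^{k-1})$.

The contraction of such a tensor with $\nabla^ph$ has norm $O(1)$. To see this, contract one of its three free indices with a sign vector, and the other two with a matrix of Frobenius norm one. The result is $\mathbb E[m\cdot\varphi(m)]$, where $|\nabla\varphi|\le CN^{-1/2}$ by the second term of $\|\theta\|_*$. This is $O(1)$ by (6). Maximize over the matrix and average the square over the sign vector.

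We may thus replace $m^{\otimes k}$ by $w=w(m)$ in $T$. Choose maximizers $A_j(m)$ in (7), absorbing the sign into $A_1$. The expected quadratic term becomes $\theta\cdot\mathcal A\theta$, where

$$\mathcal A=(k!)^{-2}\,\mathcal E^T\,\mathbb E[A_1\otimes A_2\otimes A_3\otimes ww^T]\,\mathcal E,\qquad \mathcal E\theta=\nabla^ph_\theta .$$

Cauchy–Schwarz gives $\|\mathcal A\|\le C$.

The random matrix being averaged has norm and matrix variance $O(N^k)$. By the matrix Bernstein inequality [16], some average of $\lceil N^{k+1/2}\rceil$ samples approximates $\mathcal A$ within $o(1)$ in operator norm. That average is a fixed polynomial in the sampled $(A_1,A_2,A_3,m)$ and the moments of $m$ up to order $k$. These are $O(N^{p-1/2})$ numbers in $[-1,1]$.

Round these numbers to a sufficiently fine grid of mesh $N^{-C}$, and divide each resulting matrix by the larger of one and its norm. This defines $\mathfrak A_N$ independently of $\theta$ and of the law of $m$. Its logarithmic size is $O(N^{p-1/2}\log N)$. Isotropy now gives $\theta\cdot\mathcal A\theta=|\theta|^2\mathrm{Tr}\mathcal A/D+o(N)$.

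It remains to compute the trace. The matrix $\mathcal E\mathcal E^T$ is the sum of the $p!$ permutations of tensor factors, restricted to distinct indices. Replacing $w$ by $m^{\otimes k}$ and dropping this restriction each cost $O(N^{p-1/2})$. A permutation then contributes $O(N^{p-1})$ unless it fixes the first three factors. Hence

$$\mathrm{Tr}\mathcal A=\frac{N^p}{k!}\,\mathbb E\Big[q^k\prod_j\mathrm{tr}A_j\Big]+o(N^p),$$

which proves (7).

**Step 2: a resolvent identity.** Put

$$W=\nabla^2h(m),\quad \Delta=\mathrm{diag}(1-m_i^2),\quad a=(1-q)\chi''(q),\quad G=(\Delta^{-1}+a-W)^{-1}.$$

For small $\kappa_0$, both $G$ and $G\Delta^{-1}=1+G(W-a)$ have norm at most $2$. We claim that

$$\mathbb E\,\mathrm{tr}G=1-\mathbb Eq+o(1).\tag{8}$$

Let $T_i=\partial_iW$ and $\varphi_i=\mathrm{Tr}(T_iG\Delta)$. Euler's identity gives $m\cdot\varphi=(p-2)\mathrm{Tr}(WG\Delta)$. Differentiating,

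$$\partial_j\varphi_i=\mathrm{Tr}(T_iGT_jG\Delta)+E_{ij},\qquad |E|=O(1).$$

The error has three sources.

- Differentiating $T_i$ gives $\nabla^4h[G\Delta]$, which is bounded by the second term of $\|\theta\|_*$.
- Differentiating $\Delta$ gives columns of the form $T[z,z^*,\cdot]$ with $|z|,|z^*|\le C$. Each has norm $O(N^{-1/2})$.
- Differentiating $a$ gives a rank-one matrix of bounded norm.

The main term has bounded operator norm, because $|T[z]|\le C|z|$. By (7), it differs from $\chi'''(q)\,\mathrm{tr}G\,\mathrm{tr}(G\Delta)\,\mathrm{Id}$ by $o(N)$ in expected nuclear norm. The same then holds in expected squared Frobenius norm.

The scalars $q$, $\mathrm{tr}G$ and $\mathrm{tr}(G\Delta)$ have gradients $O(N^{-1/2})$. By (6), they concentrate at their means $\bar q,g,g_1$. Apply (6) to each coordinate of $\varphi-\chi'''(\bar q)gg_1m$, and use $\mathbb Em=0$. This gives

$$\mathbb E\,\mathrm{tr}(WG\Delta)=\chi''(\bar q)\,gg_1+o(1).$$

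Taking the trace of $G=\Delta+\Delta(W-a)G$ now yields

$$(g-1+\bar q)\big(1-\chi''(\bar q)g_1\big)=o(1).$$

The second factor exceeds $1/2$ for small $\kappa_0$, so (8) follows.

**Step 3: interpolation.** We can center $\pi$ exactly by randomly resetting $o(N)$ spins on average. This changes its entropy and $\mathbb E_\pi h$ by $o(N)$. Among centered laws, $\mathbb E_\pi h-\mathrm{KL}(\pi)$ is maximized by $\pi_\theta$ tilted by an external field. We may therefore assume that $\pi$ is centered and satisfies (4).

Let $y_t=t\sigma+B_t$ with $\sigma\sim\pi$. For bounded $t$, its law has a bounded Poincaré constant. Indeed, use the Gaussian Poincaré inequality given $\sigma$, and then (4). Given $(\sigma_{-i},y_{-i})$, the variable $y_i$ is a mixture of $\mathcal N(\pm t,t)$, whose Poincaré constant is bounded uniformly in the weights [19].

As in stochastic-localization sampling [20], we follow $y_t$ with the TAP functional [21]

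$$\Psi(m)=h(m)-\sum_i\mathsf k(m_i)+\frac N2\big[\chi(1)-\chi(q)-(1-q)\chi'(q)\big].$$

Here $\mathsf k(x)$ is the divergence of a spin of mean $x$ from a uniform spin. For small $\kappa_0$ we have $-\nabla^2\Psi\succeq\frac12$. Moreover, $-\nabla^2\Psi$ differs from $G^{-1}$ by a matrix of rank at most one.

Define

$$\Psi^*(y)=\max_{m\in[-1,1]^N}\{y\cdot m+\Psi(m)\},\qquad V(t)=\min_\eta\mathbb E\Psi^*(y_t+\eta).$$

At the minimizing $\eta$, the vector $m=\nabla\Psi^*(y_t+\eta)$ is centered and is a 2-Lipschitz function of $y_t$. It therefore satisfies (6). By the envelope theorem and (8),

$$V'(t)=\mathbb E\,\sigma\cdot m+\tfrac12\mathbb E\,\mathrm{Tr}\nabla^2\Psi^*=N-\tfrac12\mathbb E|\sigma-m|^2+o(N).$$

We have $V(0)=\Psi(0)=|\theta|^2/2$. Testing the maximum with $m=\sigma$ gives $V(t)\ge Nt+\mathbb E_\pi h-N\log2$. Since $\mathbb E|\sigma-m|^2$ is at least the minimum mean square error, integration gives

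$$\mathbb E_\pi h-N\log2\le\tfrac12|\theta|^2-I(\sigma;y_t)+o(N).$$

By Fano's inequality, $(\mathrm{Ent}(\pi)-I(\sigma;y_t))/N\to0$ as $t\to\infty$, uniformly in $N$. This proves (5). ∎

## D Proof of the Gaussian equivalence

Choose $\beta_0$ so that Lemma 8 applies and $3C_0\beta_0\le\kappa_0$. Condition the prior on the event $\|\theta\|_*\le C_0\beta$. Since $\mathrm{Ent}(X)=O(D)$, this changes every mutual information by $o(D)$.

The conditioned model is invariant under permutations and sign flips of neurons. Hence $\mathbb ESS^T=v\,\mathrm{Id}$ with $v\to1$, and the expected posterior covariance of $S$ is a multiple of the identity.

Let $\mathcal D_k=(\sigma^1,\dots,\sigma^k,Y_s,\tilde Y_r)$. The mean square error per entry of $S$ is monotone in $(\ell,s)$, where $k=\lfloor\ell/b^2\rfloor$. Fix a regular point. Write $e$ for the limiting error and $\varrho=1-e$.

**Lemma 10.** *Let $\theta'$ be a replica and $\langle\theta\rangle$ the posterior mean. Every fixed linear combination of $\theta$, $\theta'$ and $\langle\theta\rangle$ is isotropic in probability.*

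*Proof.* **Decoupling the patterns.** Let $\iota$ be any variable with entropy $o(D)$. On average, the law of $X$ given $\iota$ is within divergence $o(D)$ of the uniform law, and so is the prior. Marton's transport inequality [22] gives a copy $X^*$, independent of $\iota$, with $\mathbb E|X-X^*|^2=o(D)$. Moreover,

$$|S-S^*|^2=\frac1{\sqrt P}\sum_\mu\big[h_{S-S^*}(\xi^\mu)-h_{S-S^*}(\xi^{*\mu})\big]\le C\sqrt N\sum_\mu|\xi^\mu-\xi^{*\mu}|.$$

Thus $\mathbb E|S-S^*|^2=o(D)$. Taking $\iota$ to be the maximizer below gives

$$\mathbb E\max_{\mathcal A\in\mathfrak A_N}\big(S\cdot\mathcal AS-v\,\mathrm{Tr}\mathcal A\big)=o(D).\tag{9}$$

In particular, $\theta$ is isotropic.

**Decoupling the examples.** Return to a general $\iota$ with entropy $o(D)$, and put $\delta=\theta-\theta^*$. The tensor $\theta+\delta$ is isotropic, because $\mathbb E|\delta|^2=o(N)$. Apply (5) to this tensor and the law $\pi_\theta$. With Lemma 8, this gives $\mathbb E\,\mathbb E_{\pi_\theta}h_\delta\le o(N)$. Since $F(\theta)$ and $F(\theta^*)$ have the same mean,

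$$\mathbb E\,\mathrm{KL}(\pi_\theta\|\pi_{\theta^*})=o(N).$$

Given $(X,\iota)$, the examples are within expected divergence $o(D)$ of $\pi_\theta^{\otimes k}$. Apply Lemma 7 one example at a time, first to reach $\pi_\theta^{\otimes k}$ and then to reach $\pi_{\theta^*}^{\otimes k}$. Apply Talagrand's transport inequality [22] to the Gaussian noises. We obtain a copy of all the variables $(X,\sigma^1,\dots,\sigma^k,Z,\tilde Z)$ that is independent of $\iota$ and at expected squared distance $o(D)$.

**Two replicas.** Put

$$\psi_{\mathcal A}=\log\langle e^{u\,\mathcal AS\cdot S'}\rangle-u\varrho\,\mathrm{Tr}\mathcal A .$$

Its first term is a difference of two log-partition functions over $X'$. Their exponents are

$$\sum_{a\le k}h_{\theta'}(\sigma^a)-kF(\theta')+S'\cdot(sS+\sqrt sZ+u\mathcal AS)-\tfrac s2|S'|^2+X'\cdot(rX+\sqrt r\tilde Z)$$

and the same expression with $u=0$.

We have $|\nabla h_{\theta'}|\le C\sqrt N$ and $|S'|\le C\sqrt D$. Passing to the decoupled copy therefore changes these exponents by $o(D)$ in expectation, uniformly in $X'$ and $\mathcal A$. With $\iota$ the maximizer of $\psi_{\mathcal A}$, we get

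$$\mathbb E\max_{\mathcal A}\psi_{\mathcal A}\le\max_{\mathcal A}\mathbb E\psi_{\mathcal A}+o(D).$$

Jensen's inequality also gives

$$u\big\langle\max_{\mathcal A}(\mathcal AS\cdot S'-\varrho\,\mathrm{Tr}\mathcal A)\big\rangle\le\log|\mathfrak A_N|+\max_{\mathcal A}\psi_{\mathcal A}.$$

Apply Lemma 6, and let $N\to\infty$ and then $u\downarrow0$. By regularity,

$$\mathbb E\max_{\mathcal A}|\mathcal AS\cdot S'-\varrho\,\mathrm{Tr}\mathcal A|=o(D).$$

By Jensen's inequality, either or both tensors may be replaced by $\langle S\rangle$. Together with (9), this proves the lemma. ∎

**Proof of Theorem 1.** Put $\sigma=\sigma^{k+1}$, $J=I(X;\sigma\mid\mathcal D_k)$ and $w=b^2D$. We show that

$$J=ew/2+o(N).\tag{10}$$

Let $X'$ be a replica given $\mathcal D_{k+1}$. Let $L=\lfloor\sqrt k\rfloor$ and $\bar\theta=\mathbb E[\theta\mid\mathcal D_{k-L}]$. By regularity, $\bar\theta$ is within expected squared distance $o(N)$ of the posterior mean given $\mathcal D_{k+1}$. Lemma 10 thus applies to combinations of $\theta,\theta',\bar\theta$. In the next three paragraphs we omit errors $o(N)$.

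Apply (5) to the law $\pi_\theta$ and the tensor $\theta+t\kappa$, where $\kappa\in\{\theta,\bar\theta\}$ and $|t|\le1$:

$$\mathbb EF(\theta)+t\,\mathbb Eh_\kappa(\sigma)\le\tfrac12\mathbb E|\theta+t\kappa|^2 .$$

Lemma 8 gives equality at $t=0$. Letting $t\to0$ from both sides yields

$$\mathbb Eh_\theta(\sigma)=w,\qquad \mathbb Eh_{\bar\theta}(\sigma)=\varrho w,\qquad \mathbb E\,\mathrm{KL}(\pi_\theta)=w/2 .$$

Write $K(\mathcal F)$ for the expected divergence from uniform of the law of $\sigma$ given $\mathcal F$. Then $J=w/2-K(\mathcal D_k)$. Inequality (5) for $\bar\theta$ gives $K(\mathcal D_k)\ge\varrho w/2$. Hence $J\le ew/2$.

For the reverse bound, $X$ and $X'$ are independent given $\mathcal D_{k+1}$. Therefore

$$K(\mathcal D_{k-L},X,X')\le K(\mathcal D_k,X,X')\le K(\mathcal D_k)+2J=w/2+J .$$

Given $(\mathcal D_{k-L},X,X')$, the last $L+1$ examples are exchangeable. The conditional mean of $\sigma$ thus equals that of their average, which is negligible by Lemma 8. We may therefore apply (5) with $\hat\theta=\theta+\theta'-\bar\theta$. This tensor satisfies

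$$\mathbb Eh_{\hat\theta}(\sigma)=\mathbb E|\hat\theta|^2=(2-\varrho)w .$$

It follows that $w/2+J\ge(2-\varrho)w/2$, which proves (10).

Now let $\mathcal J_N(\ell,s)=I(X;\mathcal D_k)/D$, interpolated linearly in $\ell=kb^2$. These functions are uniformly Lipschitz. By (10) and I-MMSE, both partial derivatives tend to $e/2$ at every regular point. Every subsequential limit is thus constant on the lines $\ell+s=\text{const}$. Comparing $(\lambda,0)$ with $(0,\lambda)$ proves the theorem. ∎

## E The Gaussian model

Theorem 2 follows from Theorem 1 and the next statement. Throughout this appendix the prior is unconditioned.

**Proposition 11.** *For $p\ge3$, $\gamma>0$ and $\lambda,r\ge0$, we have $I(X;Y_\lambda,\tilde Y_r)/D\to\mathcal I(\lambda,r)$.*

We first take $X_{i\mu}=\rho(g_{i\mu})$ with standard Gaussian $g$. Here $\rho$ is odd and smooth, $\rho'$ has compact support, and $\mathbb E\rho(g)^2=1$. The function $i$ is then the scalar mutual information for this prior.

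The data are $d=(Y_\lambda,\tilde Y_r)$. As a function of the Gaussian variables $(g,Z,\tilde Z)$, they have a Jacobian of norm at most $C(1+\|U\|)$.

Let $m=\langle X\rangle$. With $P$ fixed, both $\mathbb Em_{i\mu}^2$ and the mean square error of $S_{\mathbf i}$ are monotone in $\lambda$, in $r$, and in the number $\lfloor tN\rfloor$ of rows. In E.1 and E.2 we fix a regular point $(t,\lambda,r)$, rename the number of rows $N$, and call the two limits $q$ and $e$.

### E.1 Posterior means and overlaps

**Lemma 12.** *For every $\delta>0$ and large $N$ there is a smooth map $\hat m(d)$ with $\mathbb E|\hat m-m|^2\le\delta NP$, with entries bounded by $\sup|\rho|$, and with Lipschitz constant independent of $N$. It is equivariant under signed permutations of rows and under permutations of patterns.*

*Proof.* Let $\psi(d)=\log\langle e^{-u\,m\cdot(X'-m)}\rangle\ge0$, and fix $\epsilon>0$. Apply Lemma 6 with $V=X$ and $\mathcal A=-\mathrm{Id}$, followed by Jensen's inequality. For small $u$ and large $N$, this gives $\mathbb E\psi\le\epsilon uD$.

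Let $\mathbf s(d)=\langle(\sqrt\lambda S,\sqrt rX)\rangle$. The set

$$\mathcal U=\{\psi\le\sqrt\epsilon\,uD,\ |\mathbf s|^2\le D/\epsilon\}$$

has probability at least $1-C\sqrt\epsilon$.

The symmetrized divergence between the posteriors at $d_1$ and $d_2$ is $(d_1-d_2)\cdot(\mathbf s(d_1)-\mathbf s(d_2))$. The Gibbs variational inequality, used in both directions, gives

$$u|m(d_1)-m(d_2)|^2\le\psi(d_1)+\psi(d_2)+(d_1-d_2)\cdot(\mathbf s(d_1)-\mathbf s(d_2)).$$

With $R=\epsilon u\sqrt D$, it follows that on $\mathcal U$,

$$|m(d_1)-m(d_2)|\le2\epsilon^{1/4}\sqrt D\,\max(1,|d_1-d_2|/R).$$

Restrict $m$ to a maximal $R$-separated subset of $\mathcal U$ and extend it by Kirszbraun's theorem. The extension has Lipschitz constant $2\epsilon^{-3/4}/u$ and is within $4\epsilon^{1/4}\sqrt D$ of $m$ on $\mathcal U$. Clip its entries, mollify it, and average it over the symmetries. ∎

For a $P\times P$ matrix define

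$$\|Q\|_{\rm m}=\max_\varsigma\frac1P\sum_\mu|Q_{\mu\varsigma(\mu)}|,$$

where $\varsigma$ runs over permutations. The row and column sums of $(|K^1_{\mu\nu}K^2_{\mu\nu}|)$ are at most $\|K^1\|\|K^2\|$. Birkhoff's theorem therefore gives

$$\frac1P\sum_{\mu,\nu}|K^1_{\mu\nu}K^2_{\mu\nu}Q_{\mu\nu}|\le\|K^1\|\,\|K^2\|\,\|Q\|_{\rm m}.\tag{11}$$

**Lemma 13.** *We have $\mathbb E\|N^{-1}X^TX'-q\,\mathrm{Id}\|_{\rm m}\to0$. This remains true if either or both factors are replaced by $m$. It also remains true if the average is taken over only the first $L=\lceil\sqrt N\rceil$ rows.*

*Proof.* Each entry of $N^{-1}\hat m^TX$ has gradient at most $C_\delta(1+\|U\|)/\sqrt N$ in the Gaussian variables. The Gaussian Poincaré inequality in $L^j$, with $j$ large, shows that all entries concentrate simultaneously.

Off the diagonal, their means are $O(P^{-1/2})$ by Bessel's inequality and symmetry. On the diagonal, they are $q+O(\sqrt\delta)+o(1)$. Letting $\delta\to0$ proves the claim for $m^TX$, and hence for $m^TX'$.

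Let $\iota$ be the permutation and signs that attain $\|(X-m)^TX'\|_{\rm m}$. Its entropy is $O(P\log P)=o(D)$. Lemma 5 and regularity give $\mathbb E|\mathbb E[X\mid d,X',\iota]-m|^2=o(D)$, so the expectation of this norm is $o(N)$. This proves the first claim.

Jensen's inequality gives the versions with $m$. Exchangeability of rows and Hoeffding's inequality give the version with $L$ rows. ∎

### E.2 The cavity identity

**Lemma 14.** *We have $e=(1-q^p)(1-\lambda e)$.*

*Proof.* **Row functions.** Call the first $L$ rows new and the others old. Let $\mathcal O$ be generated by the Gaussian variables that involve only old rows. Let $\omega_j$ collect those that involve the new row $j$ and no other new row.

A *row function* is a smooth map $\psi_j=\psi(\mathcal O,\omega_j)\in\mathbb R^P$ with bounded entries that is odd and Lipschitz in $\omega_j$. Its Lipschitz constant $\Lambda_\psi$ may depend on $\mathcal O$, but must have bounded moments. By the Poincaré inequality, its conditional covariance has norm at most $\Lambda_\psi^2$.

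The row $x_j$ of $X$ is a row function. To get another, apply Lemma 12 with precision $\delta$ to the old rows together with row $j$, and let $a_j$ be row $j$ of the output. It is a function of the data, and regularity gives $\mathbb E|a_j-m_j|^2\le(2\delta+o(1))P$.

Put $K=\mathbb E[x_ja_j^T\mid\mathcal O]$, so that $\|K\|\le\Lambda_a$. Lemma 13 gives

$$\mathbb E\Big\|\frac1L\sum_{j\le L}(x_j-a_j)(x'_j-a_j)^T\Big\|_{\rm m}+\mathbb E\|K-q\,\mathrm{Id}\|_{\rm m}\le C\sqrt\delta+o(1).\tag{12}$$

**A Stein identity.** Let $\mathbf i=\{1,\dots,p\}$. Take row functions $\psi^1,\dots,\psi^p$ with $\psi^3=x-a$, and set

$$T=P^{-1/2}\sum_\mu\prod_{j=1}^p\psi^j_{j\mu},\qquad c=\mathbb E[TS_{\mathbf i}\mid\mathcal O].$$

Let $\Phi$ be a smooth function of the data, with $\Phi$, $|\nabla\Phi|$ and $|\nabla^2\Phi|$ bounded in $L^2$. We claim that

$$\big|\mathbb E[(T-\sqrt\lambda\,cZ_{\mathbf i})\Phi]\big|\le C'\delta^{1/8}+o(1).\tag{13}$$

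Here $C'$ depends on the bounds for $\Phi,\psi^1,\psi^2$, but not on the precision $\delta$ of $a$.

Let $\tilde\psi=\int_0^\infty\mathsf P_t\psi\,dt$, where $\mathsf P_t$ is the Ornstein–Uhlenbeck semigroup in $\omega_j$. This map is $\Lambda_\psi$-Lipschitz, and Gaussian integration by parts [23] reads

$$\mathbb E[\psi_{j\mu}f]=\mathbb E[\nabla_j\tilde\psi_{j\mu}\cdot\nabla_jf].$$

Apply it in rows 1 and 2, and write $\Psi_\mu=\prod_{j\ge3}\psi^j_{j\mu}$. The chain rule gives

$$\mathbb E[T\Phi]=\mathbb E[\nabla^2\Phi\cdot\mathcal V]+\sqrt\lambda\sum_{\mathbf k}\mathbb E[\mathcal M_{\mathbf k}\,\partial_{\{1,2\}\cup\mathbf k}\Phi].$$

The sum is over $(p-2)$-subsets of $\{3,\dots,N\}$, and

$$\mathcal V=P^{-1/2}\sum_\mu\Psi_\mu\,w^1_\mu\otimes w^2_\mu,\qquad w^j_\mu=\frac{\partial d}{\partial\omega_j}\nabla_j\tilde\psi^j_{j\mu},$$

$$\mathcal M_{\mathbf k}=\frac1P\sum_{\mu,\nu}A^1_{\nu\mu}A^2_{\nu\mu}\,\xi^\nu_{\mathbf k}\Psi_\mu,\qquad A^j_{\nu\mu}=\nabla_jx_{j\nu}\cdot\nabla_j\tilde\psi^j_{j\mu}.$$

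The matrices $w^j$ and $A^j$ have operator norms with bounded moments.

In the first term we may replace $\mathcal V$ by $\langle\mathcal V\rangle$. Using a replica of all the Gaussian variables,

$$\mathbb E|\langle\mathcal V\rangle|^2=\frac1P\,\mathbb E\sum_{\mu,\nu}(w^1_\mu\cdot w'^1_\nu)(w^2_\mu\cdot w'^2_\nu)\,\Psi_\mu\Psi'_\nu .$$

This expectation is unchanged if the factor $x-a$ is moved from row 3 to any unused new row. The other factors do not depend on that choice. Average over the choice and apply (11), (12) and Cauchy–Schwarz. The result is at most $C'\delta^{1/4}+o(1)$.

Now let $\mathbf k_0=\{3,\dots,p\}$. If $\mathbf k\ne\mathbf k_0$, choose $j\in\mathbf k_0\setminus\mathbf k$. Then $\mathcal M_{\mathbf k}$ is the inner product of $\psi^j_j$ with a vector independent of $\omega_j$, of norm at most $C\|A^1\|\|A^2\|P^{-1/2}$. Hence

$$\sum_{\mathbf k\ne\mathbf k_0}\mathbb E\mathcal M_{\mathbf k}^2=O(N^{p-2}/P)=o(1).$$

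The same integration by parts gives $\mathbb E[\mathcal M_{\mathbf k_0}\mid\mathcal O]=c$. We check that the variance of $\mathcal M_{\mathbf k_0}$ in each $\omega_j$ is $O(1/P)$. For $j\ge3$ this is the Poincaré inequality.

For $j=1$, write $P\mathcal M_{\mathbf k_0}=\sum_\nu\rho'(g_\nu)\partial_\nu z_\nu$. Here $g$ is the first Gaussian row, and $z\in\mathbb R^P$ is centered and Lipschitz in $\omega_1$. With $u_\nu=\rho'(g_\nu)z_\nu$, this sum equals

$$\sum_\nu\big(g_\nu\rho'(g_\nu)-\rho''(g_\nu)\big)z_\nu-(g\cdot u-\mathrm{div}_g\,u).$$

The first part has variance $O(P)$ by the Poincaré inequality. The second has mean square at most $\mathbb E|u|^2+\mathbb E|\nabla_gu|^2=O(P)$. The case $j=2$ is identical.

By the Efron–Stein inequality, $\mathcal M_{\mathbf k_0}-c\to0$ in $L^2$. Since $\mathbb E[c\,\partial_{\mathbf i}\Phi]=\mathbb E[cZ_{\mathbf i}\Phi]$, this proves (13).

**Choice of test function.** Let $\zeta$ be fresh standard Gaussian noise on the data. Put $f(d+\sqrt\epsilon\zeta)=\mathbb E[Z_{\mathbf i}\mid d+\sqrt\epsilon\zeta]$ and $\Phi(d)=\mathbb E_\zeta f(d+\sqrt\epsilon\zeta)$.

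Bessel's inequality for Hermite polynomials gives $\mathbb E|\nabla^j\Phi|^2\le j!\,\epsilon^{-j}$. Since $\langle Z_{\mathbf i}\rangle=Y_{\mathbf i}-\sqrt\lambda\langle S_{\mathbf i}\rangle$, regularity gives $\Phi-\langle Z_{\mathbf i}\rangle\to0$ in $L^2$ as $N\to\infty$ and then $\epsilon\to0$.

**Telescoping.** Take approximations $a^1,\dots,a^p$ with precisions $\delta_1,\dots,\delta_p$, and put

$$\hat S=P^{-1/2}\sum_\mu\prod_{j=1}^pa^j_{j\mu}.$$

Then $S_{\mathbf i}-\hat S=\sum_lT_l$, where $T_l$ has the factors $a^1,\dots,a^{l-1},x-a^l,x,\dots,x$. After relabeling rows, (13) applies to $T_l$. The constant $C'$ and the $L^2$ norms of $T_l$ and its coefficient $c_l$ are bounded independently of $\delta_l,\dots,\delta_p$.

For $l=1,\dots,p$ in turn, choose the smoothing parameter $\epsilon_l$ and then $\delta_l$ sufficiently small. Up to an arbitrarily small error,

$$\mathbb E[(S_{\mathbf i}-\hat S)\langle Z_{\mathbf i}\rangle]=\sqrt\lambda\,\mathbb E[(1-\hat c)Z_{\mathbf i}\langle Z_{\mathbf i}\rangle],\qquad \hat c=\frac1P\sum_{\mu,\nu}\prod_{j=1}^pK^j_{\mu\nu},$$

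where $K^j$ is the matrix $K$ for $a^j$.

By (12), the diagonal part of $\hat c$ is close to $q^p$ in $L^2$. By (11) and (12), the off-diagonal part is small in $L^2$ once $\delta_3$ is small in terms of $\delta_1,\delta_2$.

Finally, $\hat S$ is a function of the data that is independent of $Z_{\mathbf i}$, so $\mathbb E[\hat S\langle Z_{\mathbf i}\rangle]=0$. Integration by parts gives $\mathbb E[S_{\mathbf i}\langle Z_{\mathbf i}\rangle]=\sqrt\lambda\,e$ and $\mathbb E[Z_{\mathbf i}\langle Z_{\mathbf i}\rangle]=1-\lambda e$. The lemma follows. ∎

### E.3 Integration

We use the Hamilton–Jacobi viewpoint of [24] and an adaptive path as in [25]. For almost every $t$, Lemma 14 holds at almost every $(\lambda,r)$. Fix such a $t$ and write $\gamma$ for the corresponding load.

Any limit $f(\lambda,r)$ of the normalized mutual information is Lipschitz and concave in $r$. It satisfies $f(0,r)=\gamma i(r)$ and, almost everywhere,

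$$\partial_rf=\frac\gamma2(1-q),\qquad \partial_\lambda f=\mathsf H(\lambda,q):=\frac12\cdot\frac{1-q^p}{1+\lambda(1-q^p)} .$$

The function $\mathsf H$ is decreasing and concave in $q$.

Given a choice of $q_\tau\in[0,1]$, let $r_\tau$ solve $\frac\gamma2\dot r_\tau=\partial_q\mathsf H(\tau,q_\tau)$ with $r_\lambda=r$. Put $s=r_0\ge r$, and define

$$\mathcal R(q_0,s)=\gamma i(s)+\frac\gamma2(r-s)(1-q_0)+\frac12\log\big(1+\lambda(1-q_0^p)\big).$$

Along the path,

$$\frac d{d\tau}f=\mathsf H(\tau,q)+(1-q)\,\partial_q\mathsf H(\tau,q_\tau).$$

**Upper bound.** Take $q_\tau$ equal to a constant $q_0$. By concavity, the derivative is at most its value at $q=q_0$. Hence $f(\lambda,r)\le\mathcal R(q_0,s)$ for almost every $r$. This is at most the expression in (2) evaluated at $q_0$, so $f\le\mathcal I$.

**Lower bound.** Let $q^\epsilon$ be the average of $q$ over $[r,r+\epsilon]$, and take $q_\tau=q^\epsilon(\tau,r_\tau)$. The velocity is Lipschitz and nonincreasing in $r$, so the backward flow expands distances. After averaging the terminal $r$ over an interval, the integral of $|q-q^\epsilon|$ along the path therefore vanishes as $\epsilon\to0$.

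Up to this error, concavity bounds the derivative below by $\mathsf H(\tau,q_0)+(1-q_0)\partial_q\mathsf H(\tau,q_\tau)$, for every $q_0$. Thus $f(\lambda,r)\ge\mathcal R(q_0,s)$ up to the same error. Choose $q_0=1-2i'(s)$, so that $s$ attains the supremum defining $\Gamma(q_0)$. This gives $f\ge\mathcal I$.

Mutual information is monotone in the number of rows, and the limit is continuous in $t$. The formula therefore holds at $t=1$. Since the subsequence was arbitrary, it holds along the full sequence.

**Binary patterns.** Let $\rho\to\mathrm{sign}$ in Gaussian $L^2$. In dimension $O(D)$, two signals with second moments $O(D)$ have Gaussian-channel mutual informations that differ by at most $C\sqrt D$ times their $L^2$ distance [26]. For $(\sqrt\lambda S,\sqrt rX)$, that distance divided by $\sqrt D$ tends to zero uniformly in $N$.

The right side of (2) also converges. Its last two terms have $q$-derivative at least $-(\gamma r+p\lambda)/2$, so the minimum is unchanged if $s$ is restricted to $[0,r+p\lambda/\gamma]$ in the definition of $\Gamma$. On that interval the scalar informations converge uniformly. This proves Proposition 11 and Theorem 2. ∎

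## References

1. E. Gardner, *Multiconnected neural network models*, J. Phys. A 20, 3453 (1987).
2. D. Krotov and J. J. Hopfield, *Dense associative memory for pattern recognition*, NeurIPS (2016).
3. R. Thériault and D. Tantari, *Dense Hopfield networks in the teacher-student setting*, SciPost Phys. 17, 040 (2024).
4. F. Alemanno, L. Camanzi, G. Manzan and D. Tantari, *Hopfield model with planted patterns: a teacher-student self-supervised learning model*, arXiv:2304.13710.
5. T. Hou, K. Y. M. Wong and H. Huang, *Minimal model of permutation symmetry in unsupervised learning*, J. Phys. A 52, 414001 (2019).
6. A. Bovier and B. Niederhauser, *The spin-glass phase-transition in the Hopfield model with p-spin interactions*, Adv. Theor. Math. Phys. 5 (2001).
7. A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa and J.-C. Mourrat, *Free energy of the Hopfield model*, arXiv:2611.03306.
8. T. Lesieur, L. Miolane, M. Lelarge, F. Krzakala and L. Zdeborová, *Statistical and computational phase transitions in spiked tensor estimation*, ISIT (2017).
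9. R. Rossetti and G. Reeves, *Statistical limits for finite-rank tensor estimation*, arXiv:2506.06749.
10. R. H. Morsi and A. A. Rahman, *Equivalence of fixed-rank and rank-one even-order symmetric tensor factorization*, arXiv:2609.06971.
11. F. Camilli and M. Mézard, *Matrix factorization with neural networks*, Phys. Rev. E 107, 064308 (2023).
12. A. Sakata and Y. Kabashima, *Statistical mechanics of dictionary learning*, EPL 103, 28008 (2013).
13. J. Barbier, F. Camilli, J. Ko and K. Okajima, *On the phase diagram of extensive-rank symmetric matrix denoising beyond rotational invariance*, arXiv:2411.01974.
14. D. Guo, S. Shamai and S. Verdú, *Mutual information and minimum mean-square error in Gaussian channels*, IEEE Trans. Inf. Theory 51 (2005); D. Palomar and S. Verdú, *Gradient of mutual information in linear vector Gaussian channels*, ibid. 52 (2006).
15. K. Tikhomirov, *Sample covariance matrices of heavy-tailed distributions*, Int. Math. Res. Not. (2018).
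16. J. A. Tropp, *An introduction to matrix concentration inequalities*, Found. Trends Mach. Learn. 8 (2015).
17. N. Anari, V. Jain, F. Koehler, H. T. Pham and T.-D. Vuong, *Universality of spectral independence with applications to fast mixing in spin glasses*, SODA (2024).
18. F. Guerra and F. L. Toninelli, *Quadratic replica coupling in the Sherrington-Kirkpatrick mean field spin glass model*, J. Math. Phys. 43 (2002).
19. J.-B. Bardet, N. Gozlan, F. Malrieu and P.-A. Zitt, *Functional inequalities for Gaussian convolutions of compactly supported measures*, Bernoulli 24 (2018).
20. A. El Alaoui, A. Montanari and M. Sellke, *Sampling from the Sherrington-Kirkpatrick Gibbs measure via algorithmic stochastic localization*, FOCS (2022).
21. D. J. Thouless, P. W. Anderson and R. G. Palmer, *Solution of 'Solvable model of a spin glass'*, Philos. Mag. 35, 593 (1977).
22. M. Ledoux, *The Concentration of Measure Phenomenon*, AMS (2001), Chapter 6.
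23. I. Nourdin and G. Peccati, *Normal Approximations with Malliavin Calculus*, Cambridge University Press (2012).
24. J.-C. Mourrat, *Hamilton-Jacobi equations for mean-field disordered systems*, Ann. H. Lebesgue 4 (2021).
25. J. Barbier and N. Macris, *The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference*, Probab. Theory Relat. Fields 174 (2019).
26. Y. Polyanskiy and Y. Wu, *Wasserstein continuity of entropy and outer bounds for interference channels*, IEEE Trans. Inf. Theory 62 (2016).
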